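# Learning Nonoverlapping Networks One Unit at a Time: The All-Equal Function Is the Only Obstacle to Credit Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonoverlapping network is a tree of Boolean-valued units that reads each variable once. We determine for which kinds of units membership queries can take an unknown network apart into pieces that can be trained separately. Define the *order* of a unit as the largest $m$ for which restrictions and negations turn it into the all-equal function on $m$ bits. For every family of units closed under these operations, this credit assignment problem needs only polynomially many queries if and only if the order is bounded. For order $k\ge 3$, the optimal exponent lies between $k-1$ and $k+5$. It follows that if such a family is learnable with queries, exactly or in the distribution free PAC sense, then so are its nonoverlapping networks of any depth, provided the hidden units have bounded order. The units need not be monotone, symmetric, or of bounded fan-in. As an application, we learn a class of perceptron networks on Boolean inputs with weights of both signs and linearly many shared nodes.

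**Keywords:** Credit assignment, read-once formula, membership queries, disjoint decomposition, overlap

## 1. Introduction

Hancock, Golea, and Marchand (1994) proved that nonoverlapping perceptron networks are PAC learnable from examples and membership queries. Their algorithm does not know the architecture. It splits the target into restrictions that behave like single perceptrons, and it trains each by linear programming. The splitting relies on a special property of perceptrons, namely that each has a most influential input. Their motivating question, however, was about overlap. Does the absence of overlap, by itself, reduce the learning of a network to the learning of its units?

Earlier work treats this question one family of units at a time. Angluin, Hellerstein, and Karpinski (1993) learn read-once formulas over AND, OR, and NOT. Hancock and Hellerstein (1991) add unweighted thresholds, parity, and counting to a fixed modulus. Bshouty, Hancock, and Hellerstein (1992) handle all symmetric gates and all gates of constant fan-in. They also show, under technical conditions, that constant fan-in gates can be added to a basis whose read-once *formulas* are already learnable. Chistikov and Voronenko (2010) and Chistikov (2012) study general bases with stronger queries, and obtain polynomial bounds for finite bases. To our knowledge, no criterion was known for arbitrary units of unbounded fan-in.

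We give such a criterion. Its parameter is the *order* of a unit, the size of the largest all-equal function hidden inside it. Unate units have order 1. Parity has order 2, and a polynomial of degree $d$ over $GF(2)$ has order at most $d+1$. For families of units closed under restriction and negation, we prove the following.

1. *A dichotomy* (Theorem 1). Consider the task of fitting a sample with a tree of restrictions of the target, each of which isolates a single unit. Polynomially many queries suffice if and only if the family has bounded order. For order $k\ge3$ the cost is $n^{k\pm O(1)}$. No complexity assumption is used.
2. *From units to networks* (Theorem 2). If single units are learnable with membership queries, so are nonoverlapping networks of them whose hidden units have bounded order. The order of the output unit is unrestricted.
3. *The exponent is needed for learning too* (Theorem 3). Unless CNF formulas are learnable with membership queries, a polynomial time learner for networks of quadratic threshold units of order $k$ needs about $n^{k-1}$ queries. A single such unit is learnable with no queries.
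4. *Networks with overlap* (Theorem 4). On Boolean inputs, we learn trees of perceptron networks that each have a bounded number of shared nodes. Each of these networks, except the top one, must either be unate or have no shared node feeding another.

We take from Hancock, Golea, and Marchand the way of splitting a function, and the insight that a split can be useful without matching the true architecture. The use of justifying assignments goes back to Angluin *et al.* (1993), and the word "skeleton" to Bshouty *et al.* (1992). Our main new tool turns any failed split into a true statement about the hidden tree, using nothing about the units except their order.

Sections 2 and 3 give the definitions and the learning models. Section 4 develops the notion of order. Section 5 analyzes one split, and Section 6 finds the architecture. Section 7 proves the lower bound for credit assignment. Section 8 contains the main theorems, and Section 9 lists open problems.

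## 2. Definitions

Let $X$ be a set of $n$ variables. The domain of each variable is $\{0,1\}$ or some larger set, such as the rationals. For assignments $a,b$ and $K\subseteq X$, the assignment $a_{K\leftarrow b}$ agrees with $b$ on $K$ and with $a$ elsewhere. We write $\Delta(a,b)$ for the set of variables on which $a$ and $b$ differ. A *justifying pair* for a variable $x$ of a function $f$ is a pair $(a^0,a^1)$ with $\Delta(a^0,a^1)=\{x\}$, $f(a^0)=0$, and $f(a^1)=1$.

A *unit* is any function of finitely many inputs with values in $\{0,1\}$. A *perceptron* is a unit that tests a linear inequality, strict or not. A unit is *unate* in an input if it is everywhere nondecreasing, or everywhere nonincreasing, in that input. It is *unate* if this holds for every input.

A *nonoverlapping network* is a rooted tree with units at its internal nodes and distinct variables at its leaves. The root is the *output unit*, and the other units are *hidden*. We write $X_v$ for the set of variables below a unit $v$. In the target network, unused variables are regarded as inputs that the output unit ignores.

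A *minor* of a unit $G$ is formed by supplying each input of $G$ with one of the following, using no variable twice:

- a constant;
- a variable with the same domain as that input;
- the image of a Boolean variable under a map from $\{0,1\}$ to that domain.

We may also negate the output and add variables that are ignored. A minor of a minor is a minor. A *basis* is a set of units, and it is *closed* if it contains all minors of its members.

**Definition 1.** Let $AE_m$ be the function on $\{0,1\}^m$ that is 1 exactly when all $m$ bits are equal. The *order* of a unit is the largest $m$ such that $AE_m$ is a minor of it. The order of a basis is the supremum of the orders of its members.

Since $AE_1$ is constant, every order is at least 1. Taking a minor cannot increase the order.

A *box* is a product $R=\prod_{x\in X}R_x$, where each $R_x$ consists of one value, two values, or the whole domain of $x$. The variable $x$ is *free* in $R$ if $|R_x|>1$, and *wide* if $|R_x|>2$. The restriction $f|R$ is a function of the free variables. We identify two-element sets with $\{0,1\}$, so that $f|R$ is a minor of $f$.

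## 3. The learning models and the credit assignment problem

A *membership query* returns the value of the target $f$ on a chosen assignment. Membership queries are allowed throughout, in both of the following models.

In *PAC learning* (Valiant, 1984), the learner receives examples from an arbitrary unknown distribution. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. In *exact learning* (Angluin, 1988), the learner proposes hypotheses and receives a counterexample to each, until it proposes one equivalent to $f$. Exact learnability implies PAC learnability (Angluin, 1988).

Hypotheses must be evaluable in polynomial time. A basis may carry a size measure, such as decision tree size, which must not increase under minors. A basis is *learnable* if its members can be learned in time polynomial in the number of inputs, a given bound on the size, the bit length of the examples, and (for PAC learning) $1/\epsilon$ and $1/\delta$. A finite union of learnable bases is learnable, by running each learner up to its time bound and testing the results. In our own routines, copying or comparing a value takes one step.

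**Definition 2.** A *skeleton* for $f$ is a nonoverlapping network of at most $2n$ units, each of the form $f|R$ and specified by its box $R$. It is *faithful* to a network computing $f$ if each of its units is a minor of a single unit of that network. The *credit assignment problem* for a basis $B$ is the following: given membership queries to an unknown nonoverlapping network over $B$, and a sample $M$, find a faithful skeleton that is correct on $M$.

A skeleton can be evaluated with $2n$ membership queries. The evaluation supplies a training example for each unit, and each unit can also be queried on its own. If $B$ is closed, every unit of a faithful skeleton belongs to $B$. These are the resources that a learner for single units needs.

## 4. Units of small order

Small order means that one can travel between two points of equal value by short moves that preserve the value.

LEMMA 1. *Let $k\ge1$. A unit $g$ has order at most $k$ if and only if, whenever $a\ne b$ and $g(a)=g(b)$, there is a set $K\subseteq\Delta(a,b)$ with $1\le|K|\le k$ and $g(a_{K\leftarrow b})=g(a)$.*

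**Proof:** Given $a$ and $b$, choose a minimal nonempty $K\subseteq\Delta(a,b)$ with $g(a_{K\leftarrow b})=g(a)$. Restrict each $x\in K$ to $\{a_x,b_x\}$ and fix the other variables as in $a$. By minimality, the result is $AE_{|K|}$ or its negation. Thus $|K|$ is at most the order.

Conversely, suppose $AE_m$ is a minor and $m\ge2$. Its two accepted points correspond to assignments $a,b$ of $g$ with $|\Delta(a,b)|=m$. For these assignments the only possible $K$ is $\Delta(a,b)$, so $m\le k$. ■

For $k=1$ and Boolean inputs, this says that $g$ and its negation are geodetic in the sense of Ekin, Hammer, and Kogan (1999).

LEMMA 2. *A nonoverlapping network of units of order at most $k$ computes a function of order at most $k$.*

**Proof:** We verify the condition of Lemma 1 by induction on the depth. Let $a\neq b$ give the same output. Suppose some subnetwork under a child of the root keeps its value when between 1 and $k$ of its variables in $\Delta(a,b)$ are moved from $a$ to $b$. Then that move is the one required.

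Otherwise, consider any such subnetwork on whose variables $a$ and $b$ differ. By induction it has different values at $a$ and $b$. Moving any one of its differing variables changes its value, and therefore gives it its value at $b$.

Hence the input vectors of the root at $a$ and $b$ are distinct, and each differing input can be moved by moving one variable. The latter is also true of inputs that are leaves. Apply Lemma 1 to the root. ■

LEMMA 3.

*(a) A unit that is unate in all but at most $k$ inputs has order at most $\max(k,1)$.*

*(b) A polynomial of degree $d$ over $GF(2)$ has order at most $d+1$.*

*(c) A unit $\sigma(\sum_i w_ix_i \bmod q)$ on Boolean inputs, with any integer weights and any $\sigma:\mathbb Z_q\to\{0,1\}$, has order at most $q$.*

**Proof:** (a) Minors inherit unateness in an input, and for $m\ge2$ the function $AE_m$ is unate in none of its inputs.

(b) Minors do not increase the degree, and $AE_m=\prod x_i+\prod(1+x_i)$ has degree $m-1$.

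(c) We use Lemma 1. If $|\Delta(a,b)|\le q$, move all of it. Otherwise take $q$ differing variables and consider the changes that they make to the sum. Any $q$ integers have a nonempty subset whose sum is divisible by $q$. ■

## 5. Splitting a network: A given set of variables

Let $R$ be a box with free variables $Y$, and let $W\subsetneq Y$. Let $(a^0,a^1)$ be a justifying pair in $R$ for some $x\in W$. The *split* along $W$ consists of two smaller boxes.

- The *inner box* equals $R$ on $W$ and fixes the other variables as in $a^0$.
- The *outer box* equals $R$ outside $W$, restricts $x$ to $\{a^0_x,a^1_x\}$, and fixes $W-\{x\}$ as in $a^0$.

A point $b\in R$ has an image in each:
$$\mathrm{in}(b)=a^0_{W\leftarrow b},\qquad \mathrm{out}(b)=b_{W\leftarrow a^c},\quad\text{where } c=f(\mathrm{in}(b)).$$
The split is *valid at $b$* if $f(\mathrm{out}(b))=f(b)$. This is the validity condition of Hancock, Golea, and Marchand.

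Write $\varphi=f|R$ as $\varphi(u,p)$, where $u$ assigns $W$ and the *context* $p$ assigns $Y-W$. For a set $U$ of assignments to $W$, the *row* of $p$ is the function $u\mapsto\varphi(u,p)$ on $U$.

A *conflict* for $W$ is a triple $(p,q,U)$ such that the rows of $p$ and $q$ are both nonconstant, and are neither equal nor complementary. Equivalently, the pair $(\varphi(u,p),\varphi(u,q))$ takes at least three values on $U$. We can therefore always trim $U$ to three elements.

LEMMA 4.

*(a) A point at which the split is invalid yields a conflict for $W$.*

*(b) Suppose each variable of $Y$ has a justifying pair in $R$, and the split is valid at all points of these pairs. Then we obtain justifying pairs in the inner and outer boxes for all their free variables.*

**Proof:** (a) Let $b$ be the point and let $c=f(\mathrm{in}(b))$. Let $p$ and $q$ be the contexts of $a^0$ and $b$, and let $U=\{a^0_W,a^1_W,b_W\}$. The row of $p$ is nonconstant and has equal entries at $a^c_W$ and $b_W$. The row of $q$ has different entries there. This is a conflict.

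(b) Let $(b^0,b^1)$ be the pair for $z$. Suppose $z\in W$. Then $\mathrm{in}(b^0)$ and $\mathrm{in}(b^1)$ differ only in $z$. If $f$ agreed on them, we would have $\mathrm{out}(b^0)=\mathrm{out}(b^1)$, contrary to validity. So in one order or the other they form a pair for $z$.

If $z\notin W$, then $\mathrm{in}(b^0)=\mathrm{in}(b^1)$. Hence $\mathrm{out}(b^0)$ and $\mathrm{out}(b^1)$ differ only in $z$, and by validity they form a pair. Finally, $(a^0,a^1)$ serves for $x$ in the outer box. ■

## 6. Splitting a network: Unknown architecture

In this section, $f$ is computed by a nonoverlapping network whose hidden units have order at most $k$. The number $k$ is known.

### 6.1. *The main routine*

For variables $x$ and $y$, let $v(x,y)$ be the lowest unit of the target above both. In particular, $v(x,x)$ is the parent of $x$. For each unordered pair we keep a set $W(x,y)$ satisfying
$$\{x,y\}\subseteq W(x,y)\subseteq X_{v(x,y)}.\tag{1}$$
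We split along these sets, and enlarge one whenever its split fails. Condition (1) is a statement about the target, so it stays true when earlier splits are abandoned. This is what bounds the number of restarts.

Sets are enlarged by a subroutine *Find-Descendant*. Section 6.2 proves that it has the following property.

**Property D.** *Let $\varphi$ have variables $Y$, and let $W\subseteq S\subseteq Y$. Suppose that $S=Y$, or that $\varphi=H(g(x_S),x_{Y-S})$ for some unit $g$ of order at most $k$. Given a conflict for $W$, and without knowing $S$, the subroutine returns a variable of $S-W$. It uses $O(n^{k+2})$ queries and $n^{k+O(1)}$ time.*

---

***Find-Skeleton***

Let $o$ be any assignment. Set $V=\emptyset$ and $W(x,y)=\{x,y\}$ for all $x,y$. One justifying pair is stored for each variable of $V$. Repeat the following round.

1. Consider each $z\notin V$ in turn. If $f(b_{z\leftarrow o})\ne f(b)$ for some stored point $b$, add $z$ to $V$ and store these two points as its pair. Otherwise replace every stored $b$ by $b_{z\leftarrow o}$.
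2. Call *Build* on the box that leaves $V$ unrestricted and fixes $X-V$ as in $o$. If it reports an invalid split, go to step 5.
3. Propose the resulting skeleton. Stop if it is accepted. Otherwise let $b$ be the counterexample, and put $b'=b_{X-V\leftarrow o}$.
4. If $f(b')\ne f(b)$, move from $b'$ to $b$ one variable at a time to find a justifying pair for a variable outside $V$. Add that variable to $V$ and begin a new round. Otherwise use $b'$ to locate an invalid split, as in the proof of Lemma 5.
5. Let the invalid split be that of a box $R$ along $W=W(x,y)\cap Y$. Run *Find-Descendant* on $f|R$ and the conflict from Lemma 4(a). Add the result to $W(x,y)$.

***Build***$(R)$, given a justifying pair in $R$ for each variable in the set $Y$ of free variables

1. Look for $x,y\in Y$ with $Y\not\subseteq W(x,y)$, where either $x\ne y$, or $x=y$ is wide. If there are none, return the single unit $f|R$.
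2. Split $R$ along $W=W(x,y)\cap Y$, using the pair $(a^0,a^1)$ for $x$. If the split is invalid at a point of one of the given pairs, abandon all calls to *Build* and report it.
3. Call *Build* on the inner and outer boxes, with the pairs from Lemma 4(b). Substitute the inner network for the leaf $x$ of the outer network, so that output $c$ selects the value $a^c_x$. Return the result.

*Figure 1.* The main routine.

---

LEMMA 5. *Assume Property D. Then Find-Skeleton receives at most $n^3$ counterexamples, makes $O(n^{k+5})$ membership queries, and runs in time $n^{k+O(1)}$. Every skeleton that it proposes is faithful.*

**Proof:** Step 1 preserves all stored pairs. When it ends, every stored point agrees with $o$ outside $V$. Thus *Build* receives the pairs it needs, and by Lemma 4(b) so do its recursive calls.

*Size.* Consider the boxes that are not yet split at some moment during *Build*. A split preserves the sum of $|Y|-1$ over these boxes, so at most $n-1$ of them have two or more free variables. A split creates a box with one free variable only if that variable is wide, and each variable is wide in at most one of the boxes. There are therefore at most $2n$ boxes. Each split adds one box, so *Build* terminates.

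*Locating an invalid split.* Let $h$ be the network built for a box $R$, and suppose $h(b)\ne f(b)$ for some $b\in R$. Then $R$ was split. If the inner network errs at $\mathrm{in}(b)$, continue with that point in the inner box. If it does not, then $h(b)$ is the value of the outer network at $\mathrm{out}(b)$. If the outer network errs there, continue in the outer box. If neither errs, then $f(\mathrm{out}(b))=h(b)\ne f(b)$, and the split of $R$ is invalid at $b$.

In step 4 the skeleton ignores $X-V$. So if $f(b')=f(b)$, the skeleton errs at $b'$, and this search applies.

*Condition (1).* In step 5, let $v=v(x,y)$ and $S=X_v\cap Y$. By (1), $W\subseteq S$. If $v$ is the output unit, then $S=Y$. Otherwise $f|R$ depends on $S$ only through a restriction of the subnetwork at $v$, which has order at most $k$ by Lemma 2. In both cases Property D gives a variable of $X_v$ that is not yet in $W(x,y)$. Hence (1) is maintained.

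*Cost.* Every round but the last enlarges $V$ or some $W(x,y)$. This can happen at most $n+(n-1)n(n+1)/2\le n^3$ times. Apart from one call to *Find-Descendant*, a round makes $O(n^2)$ queries.

*Faithfulness.* Let $R$ be a box that *Build* does not split. If $Y$ is empty, then $f|R$ is constant and is a minor of every unit. Otherwise let $v$ be the lowest unit of the target above all of $Y$.

For distinct $x,y\in Y$ we have $Y\subseteq W(x,y)\subseteq X_{v(x,y)}$, so $v(x,y)=v$. Thus distinct free variables reach $v$ through distinct inputs. For a wide $x$ the same argument gives $v(x,x)=v$, so $x$ is itself an input of $v$.

On $R$, each input of $v$ is therefore a constant, a wide variable, or a function of one two-valued variable. All variables outside $X_v$ are fixed, so $f|R$ is a function of the output of $v$. Hence $f|R$ is a minor of the unit $v$. ■

### 6.2. *Finding a new descendant*

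Two conflicting contexts must differ somewhere in $S$. We try to move them towards each other while keeping a conflict. This stalls when every short move makes the row constant.

A move can make the row constant in two ways. It can act inside $S$ and force the output of $g$, or it can act outside $S$ and make the rest of the network ignore $g$. When an inside move and an outside move force opposite values and are made together, the outside move wins. Small order guarantees that inside moves forcing *both* values exist, and so we can find one by following the losers.

For contexts $p,q$ and $I\subseteq\Delta(p,q)$, write $p^I=p_{I\leftarrow q}$.

---

***Find-Descendant***$(\varphi,W,p,q,U)$

1. Trim $U$ to three elements, keeping the conflict. Let $\Delta=\Delta(p,q)$.
2. For each $(u,u')\in U\times U$, start at $w=u$. While some $J\subseteq\Delta(w,u')$ with $1\le|J|\le k$ satisfies $\varphi(w_{J\leftarrow u'},p)=\varphi(w,p)$, replace $w$ by $w_{J\leftarrow u'}$. Call the final point $w[u,u']$.
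3. For each $I\subsetneq\Delta$ with $1\le|I|\le k$, evaluate $\varphi(\cdot,p^I)$ on
$$T_I=U\cup\{\,w[u,u']_{J\leftarrow u'}: u,u'\in U,\ J\subseteq W,\ |J|\le k-|I|\,\}.$$
   a. If two points of $T_I$ give different values, add them to $U$. Replace the conflict by $(p,p^I,U)$ or $(p^I,q,U)$, whichever is a conflict, and go to step 1.

   b. Otherwise call the common value the *color* of $I$.
4. If $|\Delta|\le k$, return any variable of $\Delta$.
5. For $c=0,1$, let $L_c$ be a list of the inclusion-minimal sets of color $c$. Fix some $u\in U$. While both lists are nonempty, let $I_0$ and $I_1$ be their first members, compute $c=\varphi(u,p^{I_0\cup I_1})$, and delete $I_c$ from $L_c$.
6. Return any variable of the first member of the remaining list.

*Figure 2.* Subroutine *Find-Descendant*.

---

LEMMA 6. *Find-Descendant has Property D.*

**Proof:** In step 3a, the rows of $p$, $q$, and $p^I$ on the enlarged $U$ are all nonconstant. Being equal or complementary is an equivalence relation, and the rows of $p$ and $q$ are inequivalent. So $p^I$ conflicts with at least one of them. The new $\Delta$ is $I$ or $\Delta-I$, and step 1 is therefore reached at most $n$ times.

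Each time, step 2 makes $O(n^{k+1})$ queries. Step 3 makes $O(n^k)$ queries, because $|I\cup J|\le k$. Step 5 makes $O(n^k)$ queries in all. The resource bounds follow.

Singletons are minimal, so at least one list is nonempty at the start of step 5. The routine thus always returns a variable of $\Delta\subseteq Y-W$. This settles the case $S=Y$.

In the other case, consider the final conflict and write
$$\varphi(u,p)=H(g(u,p),p).$$
Here $g$ reads only the part of the context inside $S$, and $H$ reads only the part outside $S$. Since the rows of $p$ and $q$ are nonconstant:

(i) $g(\cdot,p)$ and $g(\cdot,q)$ each take both values on $U$;

(ii) $H(\cdot,p)$ and $H(\cdot,q)$ are bijections of $\{0,1\}$.

Also $\Delta\cap S\ne\emptyset$, for otherwise (ii) would make the two rows equal or complementary.

Suppose first that $|\Delta|\le k$. If $I=\Delta\cap S$ were a proper subset of $\Delta$, its row would be $H(g(\cdot,q),p)$. By (i) and (ii) that row is nonconstant, and step 3a would have applied. Hence $\Delta\subseteq S$, and step 4 is correct.

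Now suppose $|\Delta|>k$, so that every nonempty subset of $\Delta$ of size at most $k$ has a color. Call such a set *inside* if it is contained in $S$, and *outside* if it is disjoint from $S$.

*Claim 1. There are inside sets of both colors.*

Fix $c\in\{0,1\}$. By (i), choose $u,u'\in U$ with $g(u,p)=c=g(u',q)$, and let $w=w[u,u']$. Step 2 preserves $\varphi(\cdot,p)$, so $g(w,p)=c$ by (ii).

The assignments that $(w,p)$ and $(u',q)$ give to $S$ are distinct, since $\Delta\cap S\neq\emptyset$. Lemma 1 provides a nonempty set $K$ of at most $k$ variables on which they differ, whose move from the first assignment to the second preserves $g=c$. If $K$ were contained in $W$, step 2 would not have stopped at $w$. So $I=K-W$ is an inside set.

Put $J=K\cap W$. Then $w_{J\leftarrow u'}\in T_I$ and $\varphi(w_{J\leftarrow u'},p^I)=H(c,p)$. Thus $I$ has color $H(c,p)$. By (ii), the two choices of $c$ give both colors.

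*Claim 2. If $O$ is an outside set of color $c$, then $\varphi(u,p^{O\cup I})=c$ for every $u$ and every $I\subseteq\Delta\cap S$.*

The row of $p^O$ is $H(g(\cdot,p),p^O)$, and it equals $c$ throughout $U$. By (i), $H(0,p^O)=H(1,p^O)=c$. Changes within $S$ affect only the first argument of $H$, which proves the claim.

By Claim 2, a colored set that meets both $S$ and its complement has the same color as its outside part. Such a set is not minimal. Every listed set is therefore inside or outside. By Claim 1, each list contains an inside set.

In an iteration of step 5, call the set that is not deleted the *survivor*. If exactly one of $I_0,I_1$ is inside, Claim 2 shows that the outside one is deleted. So if at least one is inside, the survivor is inside. The survivor takes part in the next iteration, and all later survivors are then inside as well.

The list that becomes empty contained an inside set, and that set took part in some iteration. The last survivor is therefore inside, and step 6 returns one of its variables. ■

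## 7. Large all-equal functions prevent credit assignment

LEMMA 7. *Partition a set of $kt$ elements uniformly at random into $t$ blocks of size $k$. A fixed nonempty proper subset is a union of blocks with probability at most $t^{1-k}$.*

**Proof:** The subset must have size $kj$ with $1\le j\le t-1$. The probability is then $\binom tj/\binom{kt}{kj}$. Now use $\binom{kt}{kj}\ge\binom tj^k$ and $\binom tj\ge t$. ■

LEMMA 8. *Let $B$ be a closed basis containing $AE_k$, where $k\ge3$. Let $n=kt$ with $t\geq2$. An algorithm that solves the credit assignment problem for $B$ with probability at least $1/2$ needs at least $t^{k-1}/2-2n$ queries in the worst case. This holds for Boolean variables and a sample of four examples.*

**Proof:** Partition the variables at random into $t$ blocks of size $k$. The target applies $AE_k$ to each block, and combines the results by a tree of two-input AND units. Such a unit is a minor of $AE_k$, so the target is a network over $B$.

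The sample consists of $00\cdots0$, $10\cdots0$, $01\cdots1$, and $11\cdots1$. For every partition the labels are $1,0,0,1$. No unate function has these labels. A nonoverlapping network of unate units is unate, so a correct skeleton contains a unit $f|R$ that is not unate.

A nonconstant $f|R$ is a conjunction of literals and of copies of $AE_k$, one for each block that is entirely free. It depends on all its free variables. Since our unit is not unate, some block is entirely free. If the skeleton is faithful, the unit depends on at most $k$ variables. The free variables of $R$ are then exactly one block.

Suppose the algorithm makes at most $Q$ queries. Run it for at most $Q$ queries, answering them according to $AE_n$. This run is independent of the partition. It names at most $Q+2n$ sets: the set of ones of each query, and the set of free variables of each unit in its output.

Suppose none of these sets is a nonempty proper union of blocks. Then the run against the true target is identical, and it fails. By Lemma 7, the probability of success is at most $(Q+2n)t^{1-k}$. ■

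## 8. Main theorems and analysis

### 8.1. *Credit assignment*

THEOREM 1. *The credit assignment problem for a closed basis $B$ can be solved with polynomially many membership queries if and only if $B$ has finite order.*

*If the order is $k$, it can be solved deterministically with $O(n^{k+5}+n^4|M|)$ queries, and in polynomial time for fixed $k$. If $k\ge3$, even randomized algorithms need $\Omega(n^{k-1})$ queries for $n$ divisible by $k$, with a constant depending on $k$.*

**Proof:** Run *Find-Skeleton*. Evaluate each proposal on $M$, and return a misclassified example if there is one. Lemmas 5 and 6 give the upper bound.

A closed basis of order $k$ contains $AE_k$. One of infinite order contains $AE_k$ for arbitrarily large $k$. Lemma 8 gives the remaining assertions. ■

The routine also finds the whole architecture, in the sense of a complete disjoint decomposition (Ashenhurst, 1959). Call a function on variables $Y$ *indecomposable* if it cannot be written as $H(g(x_S),x_{Y-S})$ with $g$ a unit and $2\le|S|<|Y|$.

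COROLLARY 1. *Let $f:\{0,1\}^n\to\{0,1\}$ be any function of order at most $k$. With $O(n^{k+5})$ membership queries and at most $n^3$ counterexamples to proposed skeletons, Find-Skeleton produces a skeleton equivalent to $f$ whose units are all indecomposable.*

**Proof:** Regard $f$ as a network of one unit, and run the routine until its skeleton is equivalent to $f$. By construction, the input of a unit that corresponds to a free variable $x$ has the leaf $x$ at or below it.

Suppose a unit with free variables $Y$ decomposes along $S$, and replace it by the two units $H$ and $g$. It depends on all its variables, so $H$ and $g$ are minors of it. We now have a network for $f$ whose units all have order at most $k$.

The routine never inspects a representation of $f$, so (1) holds for this network too. For distinct $x,y\in S$ it gives $W(x,y)\cap Y\subseteq S$. Then *Build* would have split the box, a contradiction. ■

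### 8.2. *Learning*

THEOREM 2. *Fix $k$, and let $B$ be a closed basis that is PAC learnable (respectively, exactly learnable) with membership queries. Then the nonoverlapping networks over $B$ whose hidden units have order at most $k$ are PAC learnable (respectively, exactly learnable) with membership queries in polynomial time. The hypothesis is a nonoverlapping network of hypotheses produced by the learner for $B$.*

**Proof:** In the PAC model, run *Find-Skeleton* and test each proposal on $\lceil(2/\epsilon)\ln(4n^3/\delta)\rceil$ fresh examples. Return a misclassified example if one appears, and accept otherwise. There are at most $2n^3$ proposals. With probability at least $1-\delta/2$, the accepted skeleton therefore has error at most $\epsilon/2$.

By faithfulness, each unit of this skeleton belongs to $B$. We can answer membership queries to it. By evaluating the skeleton on a random example, we can also draw a labeled example from the distribution induced on its inputs. Train each unit under that distribution, with parameters $\epsilon/(4n)$ and $\delta/(4n)$, and substitute the results into the skeleton.

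Consider a point at which every trained unit is correct on the inputs it receives in the skeleton. By induction from the leaves, the new network and the skeleton agree there. A union bound gives error at most $\epsilon$ with probability at least $1-\delta$.

In the exact model, start one copy of the learner for each unit of the current skeleton. Run the copies until each proposes a hypothesis, and propose the network of these hypotheses. Given a counterexample, evaluate the skeleton on it.

If the skeleton errs too, pass the counterexample to *Find-Skeleton* and start new copies for the next skeleton. Otherwise some hypothesis errs on the inputs that its unit receives in the skeleton. Give those inputs to its learner as a counterexample. In total $O(n^4)$ copies are started. Each has a fixed target in $B$ and receives only correct answers, so each runs for polynomial time. ■

Perceptrons have order 1 and are PAC learnable by linear programming. The learnability result of Hancock, Golea, and Marchand is thus the case of perceptrons in Theorem 2, although their specialized algorithm makes fewer queries. Here are some other cases.

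COROLLARY 2. *Fix $k$. Consider nonoverlapping networks on Boolean variables whose hidden units are any mixture of*

- *perceptrons,*
- *units of fan-in at most $k$,*
- *polynomials over $GF(2)$ of degree less than $k$, and*
- *units $\sigma(\sum_i w_ix_i\bmod q)$ with $q\le k$.*

*Let the output unit be one of these, a decision tree, or a polynomial threshold function of degree at most $k$. These networks are exactly learnable in time polynomial in $n$ and the size of the decision tree.*

**Proof:** Lemma 3 bounds the orders. Each family is closed once ignored inputs are allowed, and each is exactly learnable.

Perceptrons on Boolean inputs are learnable by Maass and Turán (1994), and so are polynomial threshold functions of fixed degree, with monomials as inputs. Units of fixed fan-in are learnable by exhaustive search, and polynomials of fixed degree by Gaussian elimination. A modular unit is an automaton with $O(qn)$ states, and is learnable by Angluin (1987). Decision trees are learnable by Bshouty (1995). Apply Theorem 2 to the union. ■

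A learner need not proceed by credit assignment. The next theorem shows that, for some bases, no other method can substantially lower the exponent unless CNF formulas are learnable. Let $B_k$ consist of the quadratic threshold functions on Boolean inputs that have order at most $k$. This basis is closed. It is PAC learnable by linear programming, without queries, in time independent of $k$.

THEOREM 3. *Fix $k\ge3$ and $0\le\gamma<k-1$. Suppose that nonoverlapping networks of depth two over $B_k$ are PAC learnable in polynomial time with at most $n^\gamma\,\mathrm{poly}(1/\epsilon,1/\delta)$ membership queries. Then CNF formulas are PAC learnable in polynomial time with membership queries. In particular, this conclusion follows if all nonoverlapping networks of quadratic threshold units are PAC learnable in polynomial time with membership queries.*

The conclusion is believed to be false. If one-way functions secure against polynomial size circuits exist, membership queries do not help in predicting CNF formulas (Angluin and Kharitonov, 1995). Without queries, the problem is hard under an assumption on refuting random formulas (Daniely and Shalev-Shwartz, 2016).

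**Proof:** We copy variables, as in Kearns, Li, Pitt, and Valiant (1987), and hide which copies go together. Let $F$ be a nonconstant CNF formula with $d$ variables and at most $s$ clauses. We may assume that no clause mentions a variable twice. Repeat clauses until there are $t\ge s$ of them, where $t$ is chosen below.

Make $kt$ copies of each variable, so that $n=dkt$. Divide the copies of each variable at random into $t$ blocks of size $k$, one for each clause. The hidden unit for a clause reads its $d$ blocks. It accepts if each block is constant and their values satisfy the clause. The output unit is the AND of the hidden units.

Let $\ell\le d$ count the true literals of the clause, using one fixed copy from each block. The hidden unit tests
$$\ell-d\sum(y-y')^2\ge1,$$
where the sum is over pairs of copies in a common block. So it is a quadratic threshold function.

We check its order by Lemma 1. Between two accepted points we can move one whole block, because a clause is unate. Now take two rejected points. If they differ in at most $k$ variables, move all of these. Otherwise move one differing variable and then a second. The two resulting points differ in a single variable, so they cannot both be accepted. Hence the unit belongs to $B_k$.

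Run the assumed learner, setting all copies of each variable equal in every example. If a membership query is constant on the copies of each variable, answer it by a query to $F$. Answer all other queries with 0. Stop the learner if it exceeds its time bound or its query bound $Q$.

This run is independent of the blocks. An answer can be wrong only if, for some variable whose copies are not constant, the copies set to 1 form a union of blocks. By Lemma 7, applied to the first such variable of each query, all answers are correct except with probability $Qt^{1-k}$.

Since $Q\le(dkt)^\gamma\,\mathrm{poly}(1/\epsilon,1/\delta)$ and $\gamma<k-1$, a polynomially large $t$ makes this probability at most $\delta$. With probability at least $1-2\delta$, the hypothesis composed with the copying map has error at most $\epsilon$ for $F$.

For the last assertion, choose $k$ so that $k-1$ exceeds the exponent of $n$ in the learner's running time. ■

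### 8.3. *Perceptron networks with overlap*

In a feed forward perceptron network with one output, call a node *shared* if it has more than one outgoing connection. Input nodes count as nodes. One node is *below* another if it has a directed path to it.

A *tree of clusters* is a nonoverlapping network whose units, called clusters, are themselves perceptron networks. Even if each cluster has few shared nodes, the whole network may have $\Omega(n)$ of them.

THEOREM 4. *Fix $k\ge1$. Consider trees of clusters on Boolean variables in which each cluster has at most $k$ shared nodes. Suppose that each cluster other than the top one satisfies at least one of these conditions:*

*(a) it computes a unate function, as happens when its weights are nonnegative;*

*(b) none of its shared nodes is below another of its shared nodes.*

*These networks are exactly learnable, and hence PAC learnable, with membership queries in time polynomial in $n$. The learner is not told the clusters, and its hypotheses are Boolean circuits.*

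Condition (b) allows arbitrary weights, and it always holds when $k=1$.

**Proof:** Let $P_r$ be the class of functions on Boolean inputs computed by perceptron networks with at most $r$ shared nodes. Constants and negations can be absorbed into weights and thresholds, so $P_r$ is closed.

We first show by induction that $P_r$ is exactly learnable for each fixed $r$. Corollary 2 covers $r=0$. For $r\geq1$, let $P'_r$ consist of $P_{r-1}$ together with the functions that have a variable whose two restrictions both lie in $P_{r-1}$. This class is closed. To learn it, try each variable in turn and run two copies of the learner for $P_{r-1}$, one for each value. Abandon the variable if either copy fails or exceeds its time bound.

Now take a network with $r$ shared nodes, and a shared node $z$ with no shared node below it. The nodes below $z$ form a tree that meets the rest of the network only at $z$. Regard $z$ as an input of the rest. The rest then belongs to $P'_r$, because fixing $z$ removes a shared node.

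The network is thus a nonoverlapping network over $P'_r$ whose hidden units are perceptrons. Theorem 2 places no condition on the order of the output unit, so it completes the induction.

It remains to show that a cluster satisfying (a) or (b) has order at most $k$. For (a), use Lemma 3(a). For (b), detach the tree of perceptrons at each shared node, as above. In the network that remains, only inputs are shared, and there are at most $k$ such inputs. Every other input has a single path to the output, so the function is unate in it. Lemmas 3(a) and 2 bound the order of the cluster by $k$.

Apply Theorem 2 with $B=P_k$. ■

## 9. Conclusion

The absence of overlap does not by itself let membership queries separate the units of a network. For a closed basis, it does so at polynomial cost exactly when the units contain no large all-equal function. The size of the largest such function determines the exponent up to an additive constant. When that size is bounded, an unknown architecture of any depth adds only polynomial overhead to the cost of learning single units.

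Our dichotomy concerns credit assignment, and it is not a dichotomy for learnability. Symmetric gates have unbounded order, yet Bshouty *et al.* (1992) learn their read-once formulas. Quadratic threshold units also have unbounded order, and Theorem 3 gives evidence that their networks cannot be learned. We do not know what separates these two cases in general.

We also do not know whether conditions (a) and (b) can be dropped from Theorem 4. Two shared nodes, one below the other, already give unbounded order. If $z'$ tests $y_1+\dots+y_m+(m-1)z\ge m$, then $z\oplus z'=AE_{m+1}(1-z,y_1,\dots,y_m)$. By Theorem 1, a polynomial time learner for all trees of such clusters could not work by first finding a faithful skeleton.
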